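# Linear systems with identical Hardy-Schatten norms, reactance transformations and Regge symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a stable, strictly proper, finite-dimensional linear system is determined by its Hardy-Schatten norms of all orders or, equivalently, by all its covariance-analytic costs. Within the class of systems with a single input or a single output, we give a complete answer in three cases. If the relative degree is a power of two, two spectral densities yield the same norms exactly when they are reactance transforms of a common prototype. If the relative degree is at least two and both systems have at most simple zeros on the imaginary axis, equal norms force equal densities, apart from one explicit family of relative degree three. This family comes from the Regge symmetry of four poles and contains the pair $1/(s+2)^3$ and $s/((s+1)^3(s+3))$. Thirdly, a generic density shares its norms only with its reactance transforms, unless its order and relative degree both equal three. For a generic multivariable system, the norms determine the singular value plots among systems of no larger order. Finally, two systems of order at most $n$, each with at most $r$ inputs or at most $r$ outputs, have identical norms as soon as the first $16rn^2$ agree.

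## 1 Introduction

A stable linear system driven by white noise produces a stationary Gaussian output. Many measures of its performance, including the mean square and risk-sensitive costs [1], are obtained by applying a function to the output spectral density and integrating its trace over the frequency axis. The powers of the density give the Hardy-Schatten norms, which govern the growth rates of the output energy cumulants [2].

Vladimirov and Petersen [3] assembled these norms into the class of covariance-analytic criteria and showed how to compute them in state space. The present paper treats the inverse problem: *which systems cannot be told apart by any of these criteria?*

Equality of all the norms means that the eigenvalues of the two spectral densities are equimeasurable. The difficulty lies in finding the rearrangements which keep a density rational. One family is classical. By Boole's identity [4], later rediscovered by Glasser [5], the substitution of a normalised Foster reactance function [6] preserves Lebesgue measure on the frequency axis. The measure-preserving rational substitutions are also known; see [7,8]. However, two equimeasurable rational functions need not be related by a substitution at all.

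Related questions arise in the polynomial and rational moment problems [9–11], where general criteria take the form of linear relations between branches of algebraic functions. They become explicit for polynomials and for functions in generic position. We borrow from that work the device of comparing Puiseux coefficients under the monodromy group.

The closest classification results known to us concern isoperiodic motion in a single potential well, where the period function encodes the widths of the sublevel sets. Chalykh and Veselov [12] found all rational isochronous potentials. Asorey, Cariñena, Marmo and Perelomov [13, Theorem 4] state that every rational potential isoperiodic with an even convex polynomial is obtained from it by a translation or a Joukowski substitution. Section 9 gives a counterexample to that statement. The symmetry behind it was first found for Racah coefficients by Regge [14]; see also [15]. A special case of the resulting identity is the classical limit of a spectral equivalence between sextic oscillators due to Dorey, Dunning and Tateo [16, Section 5].

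Our main contribution is a set of converse results, which allow arbitrary orders and any number of resonance peaks. For scalar densities, reactance transformations account for all coincidences when the relative degree is a power of two. Regge symmetry accounts for all of them when the relative degree exceeds one and the imaginary zeros of both systems are simple. We also prove identifiability results for generic scalar and multivariable systems, and a finite test for equality of all the norms. A classification without any restrictions remains open.

Section 2 fixes the class of systems, and Section 3 introduces the branches of an inverse spectral density. Section 4 constructs prototypes. Section 5 establishes the Regge identity, and Section 6 proves its converse. Section 7 deals with generic systems, and Section 8 bounds the number of norms to be compared. Section 9 works out an example, and Section 10 concludes.

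## 2 Equinormed systems

We consider nonzero transfer functions $F(s)=C(sI_n-A)^{-1}B$ with $m$ inputs and $p$ outputs, where the matrices are real and $A$ is Hurwitz. The spectral density is $S(\omega)=F(i\omega)F(i\omega)^*$. As in [3], the Hardy-Schatten norms and covariance-analytic costs are defined by

$$
\|F\|_{2k}^{2k}=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}(S(\omega)^k)\,d\omega,
\qquad
J_\varphi(F)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\varphi(S(\omega))\,d\omega,
$$

where $\varphi$ is analytic near $[0,\|F\|_\infty^2]$ and $\varphi(0)=0$. For small $\theta$, the risk-sensitive cost is

$$
\Xi(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\det(I_p-\theta S(\omega))\,d\omega
=\sum_{k\ge1}\frac{\theta^k}{2k}\|F\|_{2k}^{2k}. \tag{1}
$$

Two systems, or their densities, are called *equinormed* if their $\mathcal H_{2k}$-norms agree for every $k\ge1$. For $t>0$, let $L(t)$ be the integral over $\omega$ of the number of eigenvalues of $S(\omega)$ exceeding $t$.

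**Lemma 1.** *Two systems are equinormed if and only if their functions $L$ coincide. This is also equivalent to equality of all their covariance-analytic costs, and to equality of their functions $\Xi$ near zero.*

*Proof.* Define a measure $\nu$ on $(0,\infty)$ by $\nu((t,\infty))=L(t)$. Then $2\pi J_\varphi(F)=\int\varphi\,d\nu$. The finite measure $t\,\nu(dt)$ has bounded support, so it is determined by its moments $2\pi\|F\|_{2k}^{2k}$. The assertion about $\Xi$ follows from (1). ∎

We will use the standard factorisation

$$
\begin{aligned}
\chi(s,\theta)&:=\det\begin{bmatrix}sI_n-A&-BB^{\mathrm T}\\ \theta C^{\mathrm T}C&sI_n+A^{\mathrm T}\end{bmatrix}\\
&=\chi(s,0)\det\big(I_p-\theta F(s)F(-s)^{\mathrm T}\big)=\prod_{j=1}^n\big(s^2-\lambda_j(\theta)^2\big),
\end{aligned} \tag{2}
$$

where $\operatorname{Re}\lambda_j(\theta)>0$ for small $\theta$. For $a,b$ in the right half-plane, the integral of $\ln|(\omega^2+a^2)/(\omega^2+b^2)|$ over $\mathbb R$ equals $2\pi\operatorname{Re}(a-b)$. Hence

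$$
\Xi(\theta)=\frac12\sum_{j=1}^n\big(\lambda_j(0)-\lambda_j(\theta)\big). \tag{3}
$$

If $\min(m,p)=1$, we replace $S$ by its trace. This is a *scalar density*, that is, a nonzero even real rational function which is finite and nonnegative on $\mathbb R$ and vanishes at infinity. Half its degree is called its *order*, and is the order of its minimum-phase spectral factor. A real zero of $S$ of multiplicity $2k$ is a *notch* of order $k$. It corresponds to an imaginary zero of $F$ of multiplicity $k$, and is *simple* if $k=1$.

The *relative degree* $\rho$ is defined by $S(\omega)\sim\kappa\omega^{-2\rho}$ as $\omega\to\infty$. Since $L(t)\sim2(\kappa/t)^{1/(2\rho)}$ as $t\to0$, equinormed scalar densities share $\rho$ and $\kappa$. We therefore take $\kappa=1$ when comparing them.

## 3 Branches of the inverse spectral density

Let $\mathbb K$ be the field of germs of algebraic functions of $t$ at $0+$. Its elements are convergent Puiseux series, and the words "real" and "bounded" refer to their values for small $t>0$. This field is an algebraic closure of $\mathbb C(t)$. Its Galois group $G$ contains the automorphism

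$$
\sigma:\ t^q\mapsto e^{-2\pi iq}t^q,\qquad q\in\mathbb Q .
$$

Put $u=t^{1/(2\rho)}$ and $\zeta=e^{i\pi/\rho}$.

For a scalar density $S$ of order $n$, let $\Omega\subset\mathbb K$ be the set of the $2n$ solutions of $S(a)=t$, which we call *roots*. The group $G$ acts transitively on $\Omega$ and commutes with $a\mapsto-a$. The largest real root is a real odd Laurent series

$$
x=u^{-1}+O(u).
$$

The unbounded roots are $\sigma^jx$, with $0\le j<2\rho$, and $\sigma^\rho x=-x$. A finite zero of $S$ of multiplicity $k$ is the limit of $k$ roots, which are power series in $t^{1/k}$.

For a linear combination $v$ of roots, put $\ell(v)=\lim_{t\to0+}uv$. Then $\ell(\sigma^jx)=\zeta^j$, and $v$ is bounded if and only if $\ell(v)=0$. For nonconstant $a\in\mathbb K$, define

$$
\epsilon(a)=\begin{cases}-\operatorname{sgn}(da/dt)&\text{if $a$ is real},\\0&\text{otherwise}.\end{cases}
$$

When two densities $S_1,S_2$ are compared, their root sets are denoted by $\Omega_1,\Omega_2$, and their largest real roots by $x,y$.

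**Lemma 2.** *Equinormed scalar densities satisfy*

$$
\sum_{a\in\Omega_1}\epsilon(a)a=\sum_{b\in\Omega_2}\epsilon(b)b \tag{4}
$$

*and*

$$
\sum_{j=0}^{\rho-1}\zeta^j\epsilon(g\sigma^jx)=\sum_{j=0}^{\rho-1}\zeta^j\epsilon(g\sigma^jy),\qquad g\in G. \tag{5}
$$

*Also, if $v$ is a polynomial in the roots and $gv$ is bounded for every $g\in G$, then $v$ is constant.*

*Proof.* The set $\{S_i>t\}$ is a union of intervals whose right and left endpoints have $\epsilon=1$ and $\epsilon=-1$, respectively. Thus (4) expresses the equality of the functions $L$. Applying $g^{-1}$ and then $\ell$ to (4), and pairing opposite roots, gives (5).

The coefficients of the minimal polynomial of $v$ over $\mathbb C(t)$ have no pole at zero, by assumption. They have no other pole on the Riemann sphere, because a solution of $S_i(\omega)=t$ can escape to infinity only as $t\to0$. Hence they are constant, and so is $v$. ∎

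## 4 Reactance transformations and prototypes

A *reactance map* is an odd function of the form

$$
\beta(\omega)=\omega-\sum_k\frac{c_k}{\omega-\omega_k},\qquad c_k>0,\quad\omega_k\in\mathbb R, \tag{6}
$$

where the sum is finite and may be empty. It corresponds to the Foster function $Z(s)=i\beta(-is)$. The system $F(Z(s))$ is stable and has density $S\circ\beta$. For example, $Z(s)=s+c/s$ is the low-pass to band-pass transformation.

For real $v$, all solutions of $\beta(\omega)=v$ are real, increase with $v$ and sum to $v$. Hence $\beta$ preserves Lebesgue measure [4], and $S\circ\beta$ is equinormed with $S$.

We define the *signature* of a scalar density to be the function $f(g)=\epsilon(gx)$ on $G$.

**Lemma 3.** *For every scalar density $S$, there is a unique scalar density $S_*$ with the following property. The normalised densities having the same relative degree and signature as $S$ are exactly the functions $S_*\circ\beta$, with $\beta$ a reactance map.*

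*Proof.* A reactance map is real only at real points and increases between its poles. Hence $\epsilon(\beta(a))=\epsilon(a)$, and reactance transformations preserve the signature.

Consider the subgroup

$$
H=\{h\in G:\ f(gh)=f(g)\text{ for all }g\in G\}.
$$

It contains the stabiliser of $x$. By Lüroth's theorem, its fixed field is $\mathbb C(z)$, where

$$
z=\beta(x),\qquad t=S_*(z)
$$

for some rational functions $\beta,S_*$. Thus $S=S_*\circ\beta$. Choose the generator $z$ so that $\beta(\infty)=\infty$.

The solutions of $\beta(a)=z$ are the roots $hx$ with $h\in H$, and each of them has $\epsilon(hx)=f(h)=f(1)=1$. A pole of $\beta$ of order $k$ is the limit of $k$ such solutions, so it is a zero of $S$ on $\mathbb R\cup\{\infty\}$. Each such zero is the limit of exactly one root with $\epsilon=1$, which increases towards it as $t\downarrow0$. All poles of $\beta$ are therefore real and simple.

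An affine change of $z$ now gives $\beta(\omega)=\omega+O(1/\omega)$, so that $z=u^{-1}+o(1)$. This normalisation singles out one generator of the fixed field. Thus $z$ and $S_*$ depend only on $\rho$ and $f$. If $a$ is the solution tending to a finite pole $\omega_k$, then $c_k=\lim(\omega_k-a)z>0$. Hence $\beta$ has the form (6).

Since $f(g\sigma^\rho)=-f(g)$, the element $\sigma^\rho$ normalises $H$. It follows that $\sigma^\rho z=\beta(-x)$ is a Möbius function of $z$. As it equals $-z+o(1)$, it is $-z$, and $\beta$ is odd. Finally, $\beta$ takes every real value on $\mathbb R$, so $S_*$ is a scalar density. It is unique because it is the only member of least order in its family. ∎

We call $S_*$ the *prototype* of $S$. Each finite pole of $\beta$ creates a notch of order $\rho$, so a density without such notches is its own prototype.

**Theorem 1.** *Let $S$ be a scalar density whose relative degree is a power of two, including $\rho=1$. Then the scalar densities equinormed with $S$ are exactly the reactance transforms of its prototype.*

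*Proof.* For these $\rho$, the minimal polynomial of $\zeta$ over $\mathbb Q$ is $z^\rho+1$. Thus $1,\zeta,\dots,\zeta^{\rho-1}$ are linearly independent over $\mathbb Q$. The terms with $j=0$ in (5) give $\epsilon(gx)=\epsilon(gy)$ for every $g$, and Lemma 3 applies. ∎

Under the assumption of Theorem 1, the norms therefore determine a unique scalar density of least order, say $n_*$. Every other order in its class is a multiple $dn_*$, and the densities of that order form a family with the $d-1$ parameters of (6).

## 5 Regge symmetry of the poles

The Regge transformation of a quadruple $v=(v_0,v_1,v_2,v_3)$ is the involution

$$
v_j^\sharp=\tfrac12(v_0+v_1+v_2+v_3)-v_j .
$$

It preserves the sum of the entries. Let $P=v_0v_1v_2v_3$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the squares $v_j^2$. Their values at $v^\sharp$ satisfy

$$
\begin{gathered}
e_1^\sharp=e_1,\qquad 16P^\sharp=4e_2-e_1^2+8P,\\
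e_2^\sharp+6P^\sharp=e_2+6P,\qquad e_3^\sharp+e_1P^\sharp=e_3+e_1P.
\end{gathered} \tag{7}
$$

The first identity follows by expansion, and the second is the expanded form of Brahmagupta's product. For the other two, note that the transformation preserves each of

$$
v_0v_1+v_2v_3,\qquad v_0v_2+v_1v_3,\qquad v_0v_3+v_1v_2 .
$$

The sum of the squares of these quantities is $e_2+6P$, and their product is $e_3+e_1P$.

Call $q\in\mathbb C^4$ *admissible* if its entries form a self-conjugate multiset and have positive real parts, except that one entry may be zero. The stable system $F_q$ has density $1/R_q$, where

$$
F_q(s)=\frac{s}{\prod_j(s+q_j)},\qquad R_q(\omega)=\frac{\prod_j(\omega^2+q_j^2)}{\omega^2}.
$$

**Theorem 2.** *If $q$ and $q^\sharp$ are both admissible, then $F_q$ and $F_{q^\sharp}$ are equinormed.*

*Proof.* For small real $\theta$, write

$$
\prod_j(z+q_j^2)-\theta z=\prod_j(z+\lambda_j^2),
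$$

with $\lambda$ close to $q$. Passing from $q$ to $\lambda$ preserves $e_1,e_2,P^2$, and hence $P$ by continuity, while it decreases $e_3$ by $\theta$. By (7), the same holds on passing from $q^\sharp$ to $\lambda^\sharp$. Therefore

$$
\prod_j\big(z+(q_j^\sharp)^2\big)-\theta z=\prod_j\big(z+(\lambda_j^\sharp)^2\big).
$$

A zero entry of either quadruple stays zero, since the product is preserved. The other entries stay in the right half-plane. By (3), the two risk-sensitive costs are $\frac12\sum(q_j-\lambda_j)$ and $\frac12\sum(q_j^\sharp-\lambda_j^\sharp)$, and these are equal. ∎

When $e_1=0$, the map $(e_2,P)\mapsto(e_2^\sharp,P^\sharp)$ is the linear part of [16, (5.3)].

We say that two scalar densities form a *Regge pair* if

$$
S_1=\Phi\circ R_q,\qquad S_2=\Phi\circ R_{q^\sharp} \tag{8}
$$

for a rational function $\Phi$ and admissible $q,q^\sharp$. By Theorem 2 and Lemma 1, such densities are equinormed.

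## 6 Spectral densities with simple notches

**Theorem 3.** *Let $S_1\ne S_2$ be equinormed scalar densities of relative degree $\rho$. Let $M$ be the least common multiple of the orders of all their notches, with $M=1$ if there are none, and put $d=\rho/\gcd(\rho,M)$. Then $d\in\{1,3\}$. If $d=\rho=3$, the densities form a Regge pair.*

*In particular, two distinct scalar densities of relative degree $\rho\ge2$, all of whose notches are simple, are equinormed if and only if $\rho=3$ and they form a Regge pair.*

*Proof.* The germ $w=x-y$ is nonzero, tends to zero and satisfies $\sigma^\rho w=-w$. By (4), $2w$ is a signed sum of bounded real roots. These tend to notches and are fixed by $\sigma^{2M}$. Since $\sigma^{2\rho}$ also fixes $w$, so does $\tau=\sigma^{2\rho/d}$. It follows that $d$ is odd, for otherwise $\sigma^\rho=\tau^{d/2}$ would fix $w$.

The set

$$
\mathcal E=\{(a,b)\in\Omega_1\times\Omega_2:\ a-b=w\}
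$$

contains the $d$ distinct pairs $(\tau^jx,\tau^jy)$. By Lemma 2, there is $g\in G$ with $c:=\ell(gw)\ne0$. For any such $g$, call $(\ell(ga),\ell(gb))$ the *type* of $(a,b)\in\mathcal E$. The type determines the pair, because a nonzero value of $\ell$ identifies a root.

A type $(\alpha,\alpha')$ satisfies $\alpha-\alpha'=c$ and $|\alpha|,|\alpha'|\in\{0,1\}$. These conditions have at most two solutions unless $|c|=1$, in which case the solutions are

$$
c(1,0),\qquad c(0,-1),\qquad c(-\eta^2,\eta),\qquad c(-\eta,\eta^2),\qquad\eta=e^{2\pi i/3}. \tag{9}
$$

Thus $d\le4$, which proves the first assertion.

From now on, let $d=\rho=3$. Define

$$
X_j=\tau^jx\quad(j=0,1,2),\qquad X_3=2w-X_0-X_1-X_2,\qquad Y_j=X_j-w .
$$

Then $Y=-X^\sharp$, and $X_3,Y_3$ are real and tend to zero.

*Step 1: the action of $G$.* We claim that for each $g\in G$, either all $gX_j,gY_j$ are bounded, or some $\sigma^kg$ permutes the $X_j$ with an even number of sign changes.

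Suppose first that $c=\ell(gw)\neq0$. The pairs $(X_j,Y_j)$ with $j\le2$ have three of the four types (9). One of the first two types occurs, so $c$ is a power of $\zeta$. On replacing $g$ by $\sigma^kg$, we may take $c=1$. One of the last two types also occurs, and the image of that pair is $(-X_2,Y_1)$ or $(-X_1,Y_2)$. In either case,

$$
gw=w-X_1-X_2 .
$$

The only possible images of pairs of the four types are therefore

$$
(X_0,-Y_3),\qquad(X_3,-Y_0),\qquad(-X_2,Y_1),\qquad(-X_1,Y_2).
$$

Their first components sum to $2gw=\sum_jgX_j$. Three of them are $gX_0,gX_1,gX_2$, so the remaining one is $gX_3$. This proves the claim in the present case. Since this case does occur, we also obtain

$$
\mathcal E\subset\{(X_j,Y_j):0\le j\le3\},\qquad\text{and}\qquad X_3\in\Omega_1\ \text{ or }\ Y_3\in\Omega_2 . \tag{10}
$$

Now suppose that $\ell(gw)=0$. If $gX_0,gX_1,gX_2$ are bounded, then so are all eight germs. Otherwise, after multiplying $g$ by a power of $\sigma$, we have $(gX_j,gY_j)=(x,y)$ for some $j\le2$. Then $g$ fixes $w$ and preserves $\mathcal E$. By (10) and $\sum X_j=2w$, it permutes the $X_j$.

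*Step 2: a common outer function.* Let $e_1,e_2,e_3,P$ now denote the invariants of $X$. They are real Laurent series in $u$ which are even and fixed by $\tau$. Hence they are Laurent series in $u^6=t$, and are fixed by $\sigma$. Since $e_1,e_2,P$ are $O(u^{-4})$, they are bounded. By Step 1 all their conjugates are bounded, so they are constant by Lemma 2.

Together with (7), this gives real rational functions $R_1,R_2$, independent of $t$, such that

$$
R_1(\omega)-e_3=\frac{\prod_j(\omega^2-X_j^2)}{\omega^2},\qquad
R_2(\omega)-e_3=\frac{\prod_j(\omega^2-Y_j^2)}{\omega^2}. \tag{11}
$$

By (10), for at least one $i$, all solutions of $R_i(a)=e_3$ belong to $\Omega_i$. These solutions are the conjugates over $\mathbb C(e_3)$ of any one of them, and $S_i$ takes the value $t$ at each. Hence $t=\Phi(e_3)$ for a rational function $\Phi$. Since $R_1(x)=R_2(y)=e_3$, we obtain $S_i=\Phi\circ R_i$ for both $i$.

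*Step 3: admissibility.* The sets $\Omega_i'=\{a\in\Omega_i:R_i(a)\ne e_3\}$ consist of bounded roots, because $\rho=3$. Equation (4) can be written as

$$
\Delta:=2w-2|X_3|+2|Y_3|=\sum_{b\in\Omega_2'}\epsilon(b)b-\sum_{a\in\Omega_1'}\epsilon(a)a ,
$$

where the germs $|X_3|,|Y_3|$ equal $\pm X_3,\pm Y_3$. If $ge_3=e_3$, then $g$ preserves the sets $\Omega_i'$, and the right-hand side shows that $g\Delta$ is bounded. If $ge_3\ne e_3$, Step 1 and the left-hand side show the same. Thus $\Delta$ is constant, and it vanishes because it tends to zero.

Since $w=X_3-Y_3$, this means that $X_3-|X_3|=Y_3-|Y_3|$. As $X_3\ne Y_3$, both germs are nonnegative. The products $X_0X_1X_2$ and $Y_0Y_1Y_2$ are positive, so the constants $\prod X_j$ and $\prod Y_j$ are nonnegative.

Now evaluate the Laurent series at $u=iv$, with $v>0$ small, and put

$$
q=(iX_0,-iX_1,-iX_2,iX_3),\qquad\text{so that}\qquad q^\sharp=(iY_3,-iY_2,-iY_1,iY_0).
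$$

Each quadruple contains a real entry asymptotic to $1/v$ and a conjugate pair asymptotic to $e^{\pm i\pi/3}/v$. Its remaining entry is nonnegative, by the sign of the product. Both quadruples are therefore admissible. By (11), $R_q$ and $R_{q^\sharp}$ differ from $R_1$ and $R_2$ by the same constant, and shifting the argument of $\Phi$ gives (8).

The last assertion follows by taking $M=1$ and using Theorem 2. ∎

## 7 Identifiability of generic systems

The next result allows any relative degree, and places no condition on the second scalar density.

**Theorem 4.** *Suppose a scalar density $S_1$ has the following properties:*

*(a) its zeros in $\mathbb C$ are simple;*

*(b) the only multiple solution of $S_1(\omega)=S_1(0)$ is a double one at $\omega=0$;*

*(c) it is not a rational function of an even polynomial of degree six.*

*Then the scalar densities equinormed with $S_1$ are exactly its reactance transforms. These properties hold for almost every scalar density of order $n$ and relative degree $\rho$, provided $(n,\rho)\ne(3,3)$.*

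*Proof.* By (a), there are no notches, the only real roots in $\Omega_1$ are $\pm x$, and $\sigma$ fixes every bounded root in $\Omega_1$. By (b), a loop around $t=S_1(0)$ interchanges one pair $\pm a$ and fixes the other roots. By transitivity, $G$ realises all sign changes of the $n$ pairs.

Let $S_2$ be equinormed with $S_1$. Define

$$
\Gamma(a,b)=n\,\mathbf E\big(\epsilon(ga)\epsilon(gb)\big),\qquad a\in\Omega_1,\quad b\in\Omega_2,
$$

where $g$ is uniformly distributed over the finite permutation group induced by $G$ on the roots. The function $\Gamma$ is odd in each argument. It is invariant under $G$, and also under complex conjugation, which normalises $G$. The root $ga$ is real with probability $1/n$, so

$$
\Gamma(a,b)=\mathbf E\big(\epsilon(ga)\epsilon(gb)\,\big|\,ga=\pm x\big). \tag{12}
$$

Multiplying (5) by $n\epsilon(gx)$, averaging and taking the complex conjugate gives

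$$
\sum_{a\in\Omega_1}\Gamma(a,y)\ell(a)=2. \tag{13}
$$

Suppose $\Gamma(a,y)\neq0$, and choose $g$ such that $ga$ and $gy$ are both real. The level sets of $\Gamma(\cdot,gy)$ are invariant under conjugation and have the same sizes as those of $\Gamma(\cdot,y)$. A positive level set has odd size exactly when it contains $x$ or $-x$, that is, when its level is $|\Gamma(a,y)|$. The sizes do not depend on $a$. Hence $\Gamma(\cdot,y)$ has a single positive value $\gamma$, attained on a set $\mathcal A$ of odd size $k$. By (13),

$$
\gamma\sum_{a\in\mathcal A}\ell(a)=1. \tag{14}
$$

The set $\sigma^\rho\mathcal A=-\mathcal A$ is disjoint from $\mathcal A$, so $\mathcal A$ consists of unbounded roots.

The translates $g\mathcal A$ are the sheets of a branched covering of the $t$-sphere. Its function field lies in $\mathbb C(y)$, so the covering surface is a sphere. Negation of the translates is a nontrivial deck transformation, and therefore has at most two fixed points. The points above $t=0$ are the $\sigma$-orbits of translates. If a translate consists of unbounded roots, then $\sigma^\rho$ negates it, so its orbit is a fixed point and has length at most $2\rho$. There are consequently at most $4\rho$ such translates.

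Call the set of pairs $\pm a$ meeting a translate its *support*, and let $N$ be the number of supports consisting of unbounded pairs. All sign changes are available, and $\sigma$ permutes the $\rho$ unbounded pairs cyclically. Hence

$$
2^kN\le4\rho,\qquad N\ge\rho/k .
$$

Since $k$ is odd, $k=1$ or $k=3$.

If $k=1$, then (14) gives $\mathcal A=\{x\}$ and $\gamma=1$. By (12), $\epsilon(gy)=\epsilon(gx)$ whenever $gx$ is real. Conversely, if $gy$ is real, then $g\mathcal A$ is invariant under conjugation, so $gx$ is real. The signatures thus coincide. Since $S_1$ is its own prototype, Lemma 3 gives $S_2=S_1\circ\beta$.

Suppose $k=3$. Then $N\le\rho/2$, so each support consisting of unbounded pairs has a nontrivial stabiliser in $\mathbb Z/\rho\mathbb Z$. It is therefore a coset of the subgroup of order three. A signed sum of the three cube roots of unity has modulus $0$ or $2$, so (14) gives $\gamma=1/2$.

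Fix $a\in\mathcal A$, and condition on $ga=\pm x$ and on the support of $g\mathcal A$. The three signs are then uniformly distributed. The root $gy$ can be real only if the two nonreal members of $g\mathcal A$ are conjugate. This has probability $1/2$ if the support has the form $\{\pm x,\pm b,\pm\bar b\}$, and probability zero otherwise. Since $\gamma=1/2$, (12) forces every support containing $\pm x$ to have this form. By transitivity, two distinct supports share at most one pair.

If $b$ were bounded, the support $\{\pm x,\pm b,\pm\bar b\}$ and its image under $\sigma$ would be distinct and share two pairs. So $b$ is unbounded, and the only support containing $\pm x$ is its coset. The six corresponding roots thus form a block of imprimitivity for $G$. By Lüroth's theorem, $S_1=\Phi\circ Q$, where $Q$ has degree six and these roots form one of its fibres. They are all unbounded and occur in opposite pairs, so $Q$ can be chosen to be an even polynomial. This contradicts (c).

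For genericity, write $S_1(\omega)=R(\omega^2)$, where $R$ has $2n-\rho+1$ coefficients. Conditions (a) and (b) fail on proper algebraic subsets; for (b), replace $R(z)$ by $R(z+c)$ with generic $c$. Condition (c) can fail only if $3$ divides $\rho$, and then on a set of dimension at most $(2n-\rho)/3+3$. This is less than $2n-\rho+1$ unless $n=\rho=3$. ∎

For multivariable systems, we restrict the order of the competing system.

**Theorem 5.** *Write the polynomial (2) of a system of order $n$ as $\Psi(s^2,\theta)$. Suppose that $\Psi$ is irreducible over $\mathbb C$, and that $\Psi(0,\cdot)$ has a simple zero $\theta_0$ for which $\Psi(\cdot,\theta_0)$ has simple roots. Then every equinormed system of order at most $n$, with any numbers of inputs and outputs, has the same nonzero singular values at each frequency. For all $n,m,p$, the hypotheses hold outside a proper algebraic subset of the triples $(A,B,C)$.*

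*Proof.* A loop around $\theta_0$ changes the sign of one $\lambda_j$ and fixes the others. By irreducibility, analytic continuation realises every sign change. The germs $\lambda_j$ are therefore linearly independent, and the $2^n$ continuations $\sum\pm\lambda_j$ of their sum are the vertices of a parallelepiped.

Let $\mu_1,\dots,\mu_{n'}$, with $n'\le n$, be the corresponding germs for the other system. By (3), $\sum\mu_j=\sum\lambda_j+c$ for a constant $c$. Continuation gives

$$
\Big\{\sum\pm\lambda_j+c\Big\}\subset\Big\{\sum\pm\mu_j\Big\}.
$$

By counting, $n'=n$ and the two sets coincide. Their centres give $c=0$, and the edges of their convex hull give $\{\pm\lambda_j\}=\{\pm\mu_j\}$. The two polynomials (2) are thus equal, and so are the functions $\det(I-\theta S(\omega))$.

The hypotheses define a constructible set of complex triples. This set is open. For the condition on simple roots this is clear. For irreducibility, the factors of a convergent sequence of reducible polynomials $\Psi$ can be taken monic in the first variable. They then have bounded coefficients, and a subsequence converges to a factorisation of the limit.

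The set is also nonempty. If the only nonzero entry of $F$ is $(s+1)^{-n}$, then $\Psi(z,\theta)=(z-1)^n-(-1)^n\theta$, and one can take $\theta_0=1$. Its complement therefore lies in a proper algebraic subset. ∎

## 8 A finite test for equality of all the norms

The following Wronskian argument is similar to the one used by Kayal and Saha [17] for sums of square roots of polynomials. We have not optimised the constant.

**Theorem 6.** *Consider two systems of order at most $n$, each having at most $r$ inputs or at most $r$ outputs. If their $\mathcal H_{2k}$-norms agree for $1\le k\le16rn^2$, then they are equinormed.*

*Proof.* Suppose $\Xi_1-\Xi_2$ is nonzero and vanishes to order $N$ at the origin. By (3), its analytic continuations span a space $U$ of dimension $D\le2n+1$. The Wronskian $W$ of a basis is nonzero. Some power of $W$ is rational, since the monodromy group is finite.

At a finite point $\theta$, let $b_\theta$ be the codimension in $U$ of the germs fixed by the local monodromy. All germs in $U$ are bounded there, so the fixed ones are holomorphic. Choosing $D-b_\theta$ of them with distinct orders, and completing them to a basis, gives

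$$
\operatorname{ord}_\theta W\ge\binom{D-b_\theta}2-\binom D2\ge-b_\theta(D-1).
$$

At the origin, one of these germs can be taken to be $\Xi_1-\Xi_2$, so

$$
\operatorname{ord}_0W\ge N-(b_0+1)(D-1).
$$

Balancing the off-diagonal blocks in (2) by a similarity shows that $\lambda_j=O(|\theta|^{1/2})$ at infinity. Hence $W$ grows with exponent at most $D/2-\binom D2\le1/2$. This exponent is the sum of the orders of $W$ at finite points, and therefore

$$
N\le\tfrac12+2n\Big(1+\sum_\theta b_\theta\Big).
$$

The space $U$ is a subquotient of the sum of a trivial representation and the permutation representations on the roots of $\chi_1,\chi_2$. Thus $b_\theta$ is at most the sum, over all cycles of the local monodromy on these roots, of the cycle length minus one. This in turn is at most the sum of the orders at $\theta$ of the discriminants of the square-free parts of $\chi_1,\chi_2$.

Each square-free part is monic of degree at most $2n$ in $s$, and has degree at most $r$ in $\theta$. Its discriminant has degree at most $r(4n-2)$. Consequently,

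$$
N\le\tfrac12+2n\big(1+2r(4n-2)\big)<16rn^2 .
$$

By (1), the $\mathcal H_{2N}$-norms differ, contrary to the assumption. ∎

Together with the Lyapunov recursions of [3], this gives a finite test of whether any covariance-analytic criterion distinguishes two given systems.

## 9 An example of equinormed low-pass and band-pass systems

The quadruple $q=(2,2,2,0)$ has $q^\sharp=(1,1,1,3)$, which gives

$$
F_1(s)=\frac1{(s+2)^3},\qquad F_2(s)=\frac{s}{(s+1)^3(s+3)} .
$$

By Theorem 2 and the standard integral of $(\omega^2+4)^{-3k}$,

$$
\|F_1\|_{2k}^{2k}=\|F_2\|_{2k}^{2k}=2^{2-12k}\binom{6k-2}{3k-1},\qquad k\ge1 .
$$

This equality can be checked independently. The reciprocal densities are

$$
R_1(\omega)=(\omega^2+4)^3,\qquad R_2(\omega)=64+\big(\omega^3+6\omega-3/\omega\big)^2 .
$$

For $c>0$, let $b_-<b_+$ be the two positive solutions of $R_2=64+c^2$. Then $b_+$ and $-b_-$ are roots of $z^4+6z^2-cz-3$. Their sum $a=b_+-b_-$ satisfies Descartes's resolvent equation

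$$
a^6+12a^4+48a^2=c^2,
$$

that is, $R_1(a)=64+c^2$. Both sublevel sets on $\mathbb R$ therefore have length $2a$.

The example shows the need for several of our restrictions. The cascades $F_1^k,F_2^k$ are equinormed and have orders $3k$ and $4k$. The density of $F_1^k$ is a prototype, so the conclusion of Theorem 1 fails for every relative degree divisible by three. Perturbing the three poles of $F_1$ keeps both quadruples admissible, so the case $n=\rho=3$ must be excluded from the genericity statement in Theorem 4. Since $F_1$ satisfies the hypotheses of Theorem 5, the order bound there cannot in general be raised by one.

Finally, the convex potentials $R_1(\xi)$ on $\mathbb R$ and $R_2(\xi/2)$ on $\xi>0$ have wells of equal width at every energy, so they are isoperiodic. The second has a double pole, whereas a nontrivial Joukowski transform of the first has a pole of order six. Thus [13, Theorem 4] does not hold as stated.

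## 10 Conclusion

We have classified the scalar rational spectral densities with identical Hardy-Schatten norms when the relative degree is a power of two, when all notches of both densities are simple, and when one density satisfies explicit generic conditions. In these cases, every coincidence comes from reactance transformations or from Regge symmetry. For generic multivariable systems, the norms determine the singular value plots among systems of no larger order. Equality of all the norms is always decided by polynomially many of them.

The classification remains open for scalar pairs outside Theorems 1, 3 and 4. It is also open for multivariable systems which are nongeneric or are compared with systems of larger order.

## References

1. D. Mustafa, K. Glover, *Minimum Entropy $H_\infty$ Control*, Springer, 1990.
2. I. G. Vladimirov, I. R. Petersen, Hardy-Schatten norms of systems, output energy cumulants and linear quadro-quartic Gaussian control, *Proc. MTNS*, 2010; arXiv:1208.3815.
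3. I. G. Vladimirov, I. R. Petersen, Covariance-analytic performance criteria, Hardy-Schatten norms and Wick-like ordering of cascaded systems, arXiv:2204.12519, 2022.
4. G. Boole, On the comparison of transcendents, with certain applications to the theory of definite integrals, *Phil. Trans. R. Soc. London* 147 (1857), 745–803.
5. M. L. Glasser, A remarkable property of definite integrals, *Math. Comp.* 40 (1983), 561–563.
6. R. M. Foster, A reactance theorem, *Bell Syst. Tech. J.* 3 (1924), 259–267.
7. G. Pólya, G. Szegő, *Problems and Theorems in Analysis I*, Springer, 1972.
8. G. Letac, Which functions preserve Cauchy laws?, *Proc. Amer. Math. Soc.* 67 (1977), 277–286.
9. F. Pakovich, M. Muzychuk, Solution of the polynomial moment problem, *Proc. London Math. Soc.* 99 (2009), 633–657.
10. F. Pakovich, On rational functions orthogonal to all powers of a given rational function on a curve, *Moscow Math. J.* 13 (2013), 693–731.
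11. L. Gavrilov, F. Pakovich, Moments on Riemann surfaces and hyperelliptic Abelian integrals, *Comment. Math. Helv.* 89 (2014), 125–155.
12. O. A. Chalykh, A. P. Veselov, A remark on rational isochronous potentials, *J. Nonlinear Math. Phys.* 12, suppl. 1 (2005); arXiv:math-ph/0409062.
13. M. Asorey, J. F. Cariñena, G. Marmo, A. Perelomov, Isoperiodic classical systems and their quantum counterparts, *Ann. Phys.* 322 (2007); arXiv:0707.4465.
14. T. Regge, Symmetry properties of Racah's coefficients, *Nuovo Cimento* 11 (1959), 116–117.
15. P. Boalch, Regge and Okamoto symmetries, *Comm. Math. Phys.* 276 (2007), 117–130.
16. P. Dorey, C. Dunning, R. Tateo, Spectral equivalences, Bethe Ansatz equations, and reality properties in PT-symmetric quantum mechanics, *J. Phys. A* 34 (2001); arXiv:hep-th/0103051.
17. N. Kayal, C. Saha, On the sum of square roots of polynomials and related problems, *ACM Trans. Comput. Theory* 4 (2012).
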